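# Coarse graining without memory: dimension-free error bounds for linear systems

Claude

*Autonomous unpublished manuscript*

> **ABSTRACT:** We prove that every finite-dimensional linear system $\dot x=Ax$ has an exponentially accurate coarse graining with no memory term. For each $k$ there is an orthogonal projection of rank at most $2k$ whose projected dynamics stays within $2e^{-\bar\gamma t}$ of $e^{At}$ for all $t\ge0$. Here $\bar\gamma$ is the mean of the $k+1$ smallest eigenvalues of $-(A+A^*)/2$. No spectral gap, normality or detailed balance is assumed, and the rate is optimal in the worst case. As a consequence, a stable dissipative system whose whole state is driven and measured has a projected model of order at most $4r$ with $\mathcal H_\infty$ error at most $144\,\sigma_{r+1}$, where $\sigma_{r+1}$ is the $(r+1)$-th Hankel singular value. For the same systems there is a model of order $r$ with error at most $C\log(r+2)\,\sigma_{r+1}$. Without dissipativity a further logarithmic factor appears, and we show that it is necessary.

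## 1 Introduction

The projection-operator formalism of Mori and Zwanzig [1, 2] gives exact equations for any chosen set of variables. These equations contain a projected generator, a memory kernel and a noise term. In practice one drops the last two, and justifies this by a separation of time scales. The formalism does not say which variables to choose, or whether a good choice exists when the time scales are not separated.

Reynolds [3] proposed to make the choice by control theory. One drives and measures every degree of freedom, so that the response is the resolvent of the generator, and ranks the states by their Hankel singular values (HSV) $\sigma_1\ge\sigma_2\ge\cdots$. No model of order $r$ has error below $\sigma_{r+1}$. For undamped oscillators over long horizons, Reynolds states an upper bound that also involves only one HSV. He argues that the approach should extend to heterogeneous and nonequilibrium systems.

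Undamped oscillators decouple into normal modes, and nonequilibrium systems generally do not. For general systems, the standard upper bounds of Enns and Glover [4, 5] contain a sum over the neglected HSV. In an extended system this sum can diverge as the lattice is refined, while $\sigma_{r+1}$ stays bounded. The same experiment is used in the balanced truncation of fluid flows [6], so the gap between the bounds matters in practice.

The other estimates known to us leave this gap open. The exact criterion by linear matrix inequalities contains a rank constraint [7]. The estimates of [8] for Markov state models measure the error by how well given variables approximate the slow eigenvectors. Recent bounds use positivity of the dynamics [9], or hold on a finite range of frequencies [10].

We show that a good choice of variables always exists. Split the generator into its conservative and damping parts. Whatever the conservative part is, there are $2k$ variables for which dropping memory and noise costs at most $2e^{-\bar\gamma t}$, where $\bar\gamma$ is the mean of the $k+1$ weakest damping rates.

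The exponent is classical. By the inequalities of Weyl and Fan [11, 12], at most $k$ eigenvalues decay more slowly than $\bar\gamma$, and the same trace condition bounds the dimension of attractors [13]. Keeping the slow eigenmodes, however, gives an error whose prefactor depends on the conditioning of the eigenvectors and can be arbitrarily large. What is new, to our knowledge, is that an orthogonal projection achieves this exponent with the prefactor 2.

For dissipative systems this removes the sum from the Hankel bound. One projection of rank $4r$ is within an absolute constant of the best model of order $r$, on every time horizon at once. The case $r=0$ is a known form of the Gearhart–Prüss theorem, for which Wei gave a sharper estimate [14].

The projection comes from a matrix obstacle problem. Its solvability is due to Gowda and Song [15], and in discrete time to Gowda and Parthasarathy [16]. Our key observation is that its solutions have low rank. The error estimate then uses a storage function familiar from balanced truncation [17].

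Section 2 fixes notation. Section 3 contains the results, the main argument and two examples. Appendix A treats the obstacle problem, Appendix B the optimality statements, and Appendix C the models of order close to $r$.

## 2 Background from control theory

### 2.1 Systems, models and projections

We study
$$
\dot x=Ax+u,\qquad y=x,\qquad x\in\mathbb C^n .
$$
The input-output operator $G$ is convolution with $S(t)=e^{At}$. When $A$ is real, all the models constructed below can be taken real. Singular values $s_j$ and eigenvalues $\lambda_j$ are listed in decreasing order.

A *model of order $k$* has impulse response $\tilde Ce^{\tilde At}\tilde B$, where $\tilde A$ is a $k\times k$ matrix. Let $\|\cdot\|_T$ be the induced norm on $L_2[0,T]$, and put
$$
E_k(T)=\inf_{\operatorname{order}(\tilde G)\le k}\|G-\tilde G\|_T,\qquad E_k=E_k(\infty).
$$
We call $A$ *stable* if its eigenvalues have negative real parts. In that case $E_k$ is the optimal $\mathcal H_\infty$ error.

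A projection $\Pi$ defines a model $G_\Pi$ of order $\operatorname{rank}\Pi$, with impulse response
$$
S_\Pi(t)=e^{\Pi A\Pi t}\,\Pi .
$$
This is the Mori–Zwanzig equation with memory and noise omitted. By Young's inequality,
$$
\|G-G_\Pi\|_T\le\int_0^T\|S(t)-S_\Pi(t)\|\,dt. \tag{1}
$$

### 2.2 Damping rates and relaxation times

The *damping rates* $\gamma_1\le\cdots\le\gamma_n$ are the eigenvalues of $\Gamma=-(A+A^*)/2$. They may be negative, and $\|S(t)\|\le e^{-\gamma_1t}$. Their means
$$
\bar\gamma_j=\frac{\gamma_1+\cdots+\gamma_j}{j}
$$
are nondecreasing in $j$. Fan's principle [12] says that the compression of $\Gamma$ to any subspace of dimension $j$ has trace at least $j\bar\gamma_j$.

We call $A$ *dissipative* if $\Gamma\ge0$. Its *relaxation times* are then
$$
\tau_j=\inf\{t\ge0:\ s_j(S(t))\le\tfrac12\}.
$$
We also write $\mathcal L_A(Y)=-(A^*Y+YA)$. The form $\langle x,Yx\rangle$ is nonincreasing along solutions of $\dot x=Ax$ exactly when $\mathcal L_A(Y)\ge0$.

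### 2.3 Gramians and Hankel singular values

For stable $A$, the controllability and observability gramians are
$$
P=\int_0^\infty S(t)S(t)^*dt,\qquad Q=\int_0^\infty S(t)^*S(t)\,dt .
$$
They satisfy $\mathcal L_{A^*}(P)=\mathcal L_A(Q)=I$. The HSV are $\sigma_j=\lambda_j(PQ)^{1/2}$, the singular values of the map from past inputs to future outputs. For a model of order $k$ this map has rank at most $k$, so $E_k\ge\sigma_{k+1}$.

## 3 Reduction of linear systems

### 3.1 General linear systems

**Theorem 3.1.1 (Coarse graining without memory).** Let $A$ be any $n\times n$ matrix and let $0\le k<n$. There is an orthogonal projection $\Pi$ of rank at most $2k$ such that
$$
\big\|e^{At}-e^{\Pi A\Pi t}\,\Pi\big\|\le 2e^{-\bar\gamma_{k+1}t}\qquad\text{for all }t\ge0. \tag{2}
$$

The theorem rests on the following lemma, proved in Appendix A. It says that the Euclidean norm becomes a Lyapunov function after a change in only $k$ directions.

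**Lemma 3.1.2 (Low-rank Lyapunov function).** Suppose that $\bar\gamma_{k+1}>0$. Let $\mathcal S$ be the spectral subspace of $A$ for the eigenvalues with negative real part. There is a Hermitian operator $Y\ge I$ on $\mathcal S$ such that:

1. $\langle x,Yx\rangle$ is nonincreasing along solutions of $\dot x=Ax$ in $\mathcal S$;
2. the subspace $\mathcal F=\{x\in\mathcal S:Yx=x\}$ has codimension at most $k$ in $\mathbb C^n$.

*Proof of Theorem 3.1.1.* The orthogonal projections of rank at most $2k$ form a compact set. It therefore suffices to prove (2) with an arbitrary $a<\bar\gamma_{k+1}$ in place of $\bar\gamma_{k+1}$. Replacing $A$ by $A+aI$ multiplies both $S$ and $S_\Pi$ by $e^{at}$. So we may assume that $\bar\gamma_{k+1}>0$, and we must prove $\|S-S_\Pi\|\le2$.

Apply the lemma to $A$ to obtain $\mathcal S,Y,\mathcal F$. Apply it to $A^*$, which has the same damping rates, to obtain $\mathcal S',Y',\mathcal F'$. Let $Z$ equal $(Y')^{-1}$ on $\mathcal S'$ and zero on $(\mathcal S')^\perp$. Then $0\le Z\le I$, $Z$ is the identity on $\mathcal F'$, and
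$$
\langle x,Zx\rangle=\sup\{|\langle x,y\rangle|^2:\ y\in\mathcal S',\ \langle y,Y'y\rangle\le1\}.
$$
The flow $e^{A^*t}$ maps the set in this supremum into itself. Hence $\langle x,Zx\rangle$ is nonincreasing along every solution of $\dot x=Ax$.

Let $\Pi$ be the orthogonal projection with kernel $\mathcal F\cap\mathcal F'$. Its rank is at most $2k$. Given $x_0$, put
$$
x=S(t)x_0,\qquad \tilde x=S_\Pi(t)x_0,\qquad x_\pm=x\pm\tilde x,\qquad g=(I-\Pi)A\tilde x .
$$
Then
$$
\dot x_-=Ax_-+g,\qquad \dot x_+=Ax_+-g .
$$
Both $x_-(0)$ and $g(t)$ lie in $\mathcal F\cap\mathcal F'$. So $x_-(t)$ stays in $\mathcal S$, and $Yg=Zg=g$. The function
$$
V=\langle x_-,Yx_-\rangle+\langle x_+,Zx_+\rangle
$$
therefore satisfies
$$
\dot V\le2\operatorname{Re}\langle x_--x_+,g\rangle=-4\operatorname{Re}\langle\tilde x,g\rangle=0 .
$$
It follows that
$$
|x_-(t)|^2\le V(0)\le|x_0-\Pi x_0|^2+|x_0+\Pi x_0|^2\le4|x_0|^2. \qquad\square
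$$

The next theorem shows that no better rate can be deduced from the damping alone.

**Theorem 3.1.3 (Optimality).** Let $\Gamma$ be a Hermitian $n\times n$ matrix with $n\ge2k+2$ and $\gamma_{k+1}<\gamma_{k+2}$, and let $a>\bar\gamma_{k+1}$. There is a matrix $A$ with $-(A+A^*)/2=\Gamma$ such that the impulse response error fails to be $O(e^{-at})$ for:

1. every orthogonal projection of rank at most $2k+1$;
2. every model of order at most $k$.

The proof is in Appendix B. The factor 2 in the rank arises because an orthogonal projection must retain both the left and the right slow modes.

There is also a version for transfer matrices, proved in Appendix A. It turns Weyl's inequality for eigenvalues into an estimate for all powers of a matrix.

**Theorem 3.1.4 (Discrete time).** Let $R$ be any $n\times n$ matrix and let $0\le k<n$. There is an orthogonal projection $\Pi$ of rank at most $2k$ such that
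$$
\|R^m-(\Pi R\Pi)^m\|\le2\,\big(s_1(R)\cdots s_{k+1}(R)\big)^{m/(k+1)}\qquad\text{for all }m\ge1 .
$$

### 3.2 Dissipative systems

In a mechanical system many damping rates vanish, because friction acts only on momenta. Relaxation then depends on the conservative part as well. A mild change of inner product accounts for this.

**Corollary 3.2.1.** Let $M>0$ have condition number at most 2, and suppose that $\mathcal L_A(M)\ge0$. Suppose also that, for some $b\ge0$,
$$
\langle x,\mathcal L_A(M)x\rangle\ge2b\,\langle x,Mx\rangle
$$
on a subspace of codimension $r$. Then there is an $M$-orthogonal projection $\Pi$ of rank at most $4r$ with
$$
\|S(t)-S_\Pi(t)\|\le3e^{-bt/2}\qquad\text{for all }t\ge0 .
$$

*Proof.* If $2r\ge n$, take $\Pi=I$. Otherwise work in the inner product defined by $M$. There the damping rates satisfy $\gamma_1\ge0$ and $\gamma_{r+1}\ge b$, so $\bar\gamma_{2r+1}\ge b/2$. Apply Theorem 3.1.1 with $k=2r$. Returning to the Euclidean norm costs a factor $\sqrt2$. $\square$

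This projection has norm at most $\sqrt2$, and the projected system is dissipative in the inner product $M$.

**Theorem 3.2.2 (Near-optimal response).** Let $A$ be dissipative, let $0\le r<n$, and suppose that $\tau_{r+1}<\infty$. There is a projection $\Pi$ of rank at most $4r$ and norm at most $\sqrt2$ such that
$$
\|S(t)-S_\Pi(t)\|\le3e^{-t/(12\tau_{r+1})}\qquad\text{for all }t\ge0 . \tag{3}
$$
For every horizon $0<T\le\infty$, the same projection satisfies
$$
\|G-G_\Pi\|_T\le36\min(T,\tau_{r+1})\le144\,E_r(T). \tag{4}
$$
If $A$ is also stable, then
$$
E_{4r}\le\|G-G_\Pi\|_\infty\le36\,\tau_{r+1}\le144\,\sigma_{r+1}. \tag{5}
$$

*Proof.* Put $\tau=\tau_{r+1}$ and use the time-averaged metric
$$
M=I+\frac1\tau\int_0^\tau S(t)^*S(t)\,dt .
$$
Then $I\le M\le2I$ and
$$
\mathcal L_A(M)=2\Gamma+\frac1\tau\big(I-S(\tau)^*S(\tau)\big)\ge0 .
$$
There is a subspace of codimension $r$ on which $|S(\tau)x|\le|x|/2$. On it,
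$$
\langle x,\mathcal L_A(M)x\rangle\ge\frac3{4\tau}|x|^2\ge\frac1{3\tau}\langle x,Mx\rangle .
$$
Corollary 3.2.1 with $b=1/(6\tau)$ gives (3). The first inequality in (4) follows from (1).

For the second, take $t<\min(T,\tau)$. Consider the block of $G$ that maps inputs on $[0,t/2]$ to outputs on $[t/2,t]$. Its singular values are $\lambda_j(P'Q')^{1/2}$, where $P'$ and $Q'$ are the gramians over $[0,t/2]$. Dissipativity gives
$$
P'\ge\tfrac t2\,S(t/2)S(t/2)^*,\qquad Q'\ge\tfrac t2\,S(t/2)^*S(t/2).
$$
So the $(r+1)$-th singular value of the block is at least $\frac t2s_{r+1}(S(t))\ge t/4$. For a model of order $r$ the corresponding block has rank at most $r$. Hence $E_r(T)\ge t/4$, which proves (4).

If $A$ is stable, then $P\ge P'$ and $Q\ge Q'$. The same estimate gives $\sigma_{r+1}\ge\tau/4$, and (5) follows. $\square$

For a stable dissipative system, the relaxation times, the HSV and the optimal errors thus determine one another, up to absolute factors in value and index. For instance, if $\sigma_j\le cj^{-\alpha}$ with $\alpha>0$, then $E_j\le C_\alpha cj^{-\alpha}$. This includes $\alpha\le1$, where the sum of the HSV need not be bounded as $n\to\infty$.

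### 3.3 Using fewer states

The factor 4 in the order can be removed at a logarithmic cost, if we do not ask for a projection. The result covers every stable matrix. Let
$$
\nu=\max(0,-\gamma_1)
$$
be the largest instantaneous growth rate, which vanishes for dissipative systems.

**Theorem 3.3.1 (Models of any order).** There is an absolute constant $C$ such that, for every stable $A$ and all $0\le r\le k<n$,
$$
E_k\le C\,\sigma_{r+1}\,\log\!\Big(\frac{2(k+1)}{k+1-r}\,\big(1+\nu\sigma_{r+1}\big)\Big). \tag{6}
$$
In particular, a stable dissipative system satisfies, with an absolute constant $C'$,
$$
E_{2r}\le C'\sigma_{r+1},\qquad \sigma_{r+1}\le E_r\le C'\log(r+2)\,\sigma_{r+1}.
$$

The proof is in Appendix C. Neither $n$ nor $\|A\|$ enters these bounds. The dependence on $\nu$ cannot be improved, as the following result from Appendix B shows.

**Proposition 3.3.2.** There is an absolute constant $c>0$ with the following property. For each $k$ there are stable matrices with $\nu\sigma_1$ arbitrarily large and
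$$
E_k\ge c\,\sigma_1\log(2+\nu\sigma_1).
$$

### 3.4 Two examples

• **Driven Markov processes**

Let $A$ generate a finite irreducible Markov chain, acting on $L^2$ of its stationary measure. Then $-\Gamma$ generates the reversible chain obtained by averaging the process with its time reversal. The $\gamma_j$ are the relaxation rates of this equilibrium chain, and the conservative part of $A$ carries the stationary currents.

Theorem 3.1.1 with $k=2r$ gives at most $4r$ observables. Their memoryless Mori equation reproduces the two-time correlation of any two observables of unit norm to within $2e^{-\gamma_{r+1}t/2}$. In equilibrium, $r$ eigenfunctions give the error $e^{-\gamma_{r+1}t}$. Currents of any strength therefore cost only constant factors in the number of variables, the rate and the prefactor.

• **The damped harmonic chain**

In energy coordinates, a chain or network with arbitrary masses and springs obeys
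$$
\dot q=\Omega p,\qquad \dot p=-\Omega q-Fp .
$$
Let $0<\omega_1\le\omega_2\le\cdots$ be the eigenvalues of $\Omega$. Assume that the friction matrix satisfies $0<f_0I\le F\le f_1I$. It need not commute with $\Omega$, so the normal modes are coupled.

Put $\varepsilon=\frac13\min(f_0,\omega_{r+1}^2/f_1)$, and let $q_>$ be the part of $q$ orthogonal to the first $r$ modes. Define $M$ by the form
$$
|q|^2+|p|^2+2\varepsilon\operatorname{Re}\langle\Omega^{-1}q_>,p\rangle .
$$
Since $\varepsilon\le\omega_{r+1}/3$, we have $\frac23I\le M\le\frac43I$. The time derivative of the form is at most
$$
-\langle p,Fp\rangle+2\varepsilon|p|^2-2\varepsilon|q_>|^2+\frac{f_1\varepsilon^2}{\omega_{r+1}^2}|q_>|^2\le-\varepsilon\big(|p|^2+|q_>|^2\big).
$$
Corollary 3.2.1 applies with $b=3\varepsilon/8$. It gives a projection of rank at most $4r$ with
$$
\|S(t)-S_\Pi(t)\|\le3\exp\Big(-\frac t{16}\min\big(f_0,\ \omega_{r+1}^2/f_1\big)\Big).
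$$
This applies equally to homogeneous, layered and random chains.

## 4 Conclusions and Future Directions

For finite-dimensional linear dynamics, memory and noise can be dropped without a separation of time scales, provided that the variables are chosen well. The error is then governed by the mean of the weakest damping rates. For stable dissipative systems with full driving and measurement, one Hankel singular value controls the response error, at the price of a constant factor in the order.

Several questions remain. We do not know whether the factor $\log(r+2)$ is needed at order exactly $r$. The models of Theorem 3.3.1 are explicit, but the projections of Theorems 3.1.1 and 3.2.2 come from a fixed-point theorem, and we give no efficient algorithm for them. We also do not show that the retained variables are spatially local, or that a projected Markov generator has nonnegative rates.

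## Appendix A. The obstacle problem

The following existence result is contained in [15, 16]. We include a short proof.

**Lemma A.1.** Let $\mathcal L=\mathcal L_A$ with $A$ stable, or let $\mathcal L(Y)=Y-R^*YR$ with $R$ of spectral radius less than 1. There is a matrix $K\ge0$ such that
$$
W=\mathcal L(I+K)\ge0\qquad\text{and}\qquad KW=0 .
$$

*Proof.* On Hermitian matrices define the continuous map $\Phi(K)=(K-\mathcal L(I+K))_+$, where the subscript denotes the positive part. If $K=\theta\Phi(K)$ with $0\le\theta\le1$, then
$$
K\ge0,\qquad W_\theta:=(1-\theta)K+\theta\mathcal L(I+K)\ge0,\qquad KW_\theta=0 .
$$
A fixed point of $\Phi$ thus solves the problem. By Schaefer's theorem, a fixed point exists if the solutions of $K=\theta\Phi(K)$ are bounded uniformly in $\theta$.

Suppose they are not. Divide by $\|K\|$ and pass to a limit. We obtain $\theta\in[0,1]$ and $K_0\ge0$ of norm 1 with
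$$
W_0=(1-\theta)K_0+\theta\mathcal L(K_0)\ge0,\qquad K_0W_0=0 .
$$
For $x\in\ker K_0$, the form of $\mathcal L$ gives $\langle x,W_0x\rangle\le0$, so $W_0x=0$. Since $W_0$ also vanishes on the range of $K_0$, it is zero.

In the first case this says that $\mathcal L_{A_\theta}(K_0)=0$ for the stable matrix $A_\theta=\theta A-\frac{1-\theta}2I$. In the second it says that $K_0=\theta R^*K_0R$. Either equation forces $K_0=0$, a contradiction. $\square$

*Proof of Lemma 3.1.2.* Apply Lemma A.1 to the restriction of $A$ to $\mathcal S$, and put $Y=I+K$. The first assertion is $W\ge0$.

Let $Kv=\kappa v$ with $\kappa>0$. Then $Wv=0$, and so
$$
0=\langle v,Wv\rangle=2(1+\kappa)\langle v,\Gamma v\rangle .
$$
Thus the compression of $\Gamma$ to $\operatorname{ran}K$ has trace zero.

The compression of $A$ to $\mathcal S^\perp$ has only eigenvalues with nonnegative real part. So the compression of $\Gamma$ to $\mathcal S^\perp$ has trace at most zero. The same is then true on $\mathcal F^\perp=\operatorname{ran}K\oplus\mathcal S^\perp$.

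If this space had dimension $j\ge k+1$, Fan's principle would make the trace at least $j\bar\gamma_j>0$. Its dimension is therefore at most $k$. $\square$

*Proof of Theorem 3.1.4.* By scaling and compactness, it suffices to prove the bound 2 when $s_1(R)\cdots s_{k+1}(R)<1$. In that case $R$ strictly contracts $j$-dimensional volume for every $j\ge k+1$.

Let $\mathcal S$ be the spectral subspace for the eigenvalues of modulus less than 1. Apply Lemma A.1 on $\mathcal S$, and put $Y=I+K$ and $\mathcal K=\operatorname{ran}K$. Since $W$ vanishes on $\mathcal K$, the map $R:\mathcal K\to R\mathcal K$ is an isometry for $Y$.

On any subspace of $\mathcal S$, the ratio of $Y$-volume to Euclidean volume is at most $(\det Y)^{1/2}$, because $Y\ge I$. Equality holds on $\mathcal K$. Hence $R$ does not decrease Euclidean volume on $\mathcal K$.

Moreover $R\mathcal K\subset\mathcal S$, and the compression of $R$ to $\mathcal S^\perp$ has determinant of modulus at least 1. So $R$ does not decrease volume on $\mathcal K\oplus\mathcal S^\perp$, and this space has dimension at most $k$. This is the discrete form of Lemma 3.1.2.

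Define $Z$, $\Pi$, $x_\pm$ and $V$ as in Section 3.1, now with $g=(I-\Pi)R\tilde x$. One time step sends $x_\pm$ to $Rx_\pm\mp g$. It increases $V$ by at most
$$
2\operatorname{Re}\langle R(x_--x_+),g\rangle+2|g|^2=-4|g|^2+2|g|^2\le0 .
$$
The conclusion follows as before. $\square$

## Appendix B. Optimality

*Proof of Theorem 3.1.3.* We may assume that $a<\gamma_{k+2}$. Write $\Gamma=\Gamma_0\oplus\Gamma_1\oplus\Gamma_2$, where $\Gamma_0$ carries the first $k+1$ rates and $\Gamma_1=\operatorname{diag}(g_1,\dots,g_{k+1})$ carries the next $k+1$.

By the Schur–Horn theorem, there is an orthonormal basis in which every diagonal entry of $\Gamma_0$ equals $\bar\gamma_{k+1}$. Let $A_0$ be the upper triangular matrix with real diagonal and Hermitian part $-\Gamma_0$. All its eigenvalues equal $-\bar\gamma_{k+1}$. Since $g_i>\gamma_{k+1}$, the matrices
$$
H_i=(A_0+g_i)^{-1}+(A_0^*+g_i)^{-1}
$$
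are positive definite. Let $J$ be the matrix whose $i$-th row $J_i$ is the $i$-th row of $H_i^{-1}$, and put
$$
A=\begin{pmatrix}A_0&\epsilon J^*\\-\epsilon J&-\Gamma_1\end{pmatrix}\oplus(-\Gamma_2).
$$
Its Hermitian part is $-\Gamma$. For small $\epsilon>0$, exactly $k+1$ eigenvalues lie in $\operatorname{Re}s>-a$. Let $\pi$ be their spectral projection.

The ranges of $\pi$ and $\pi^*$ are graphs of maps $X$ and $X'$ from the first block to the second. The invariance equations give their rows:
$$
X_i=-\epsilon J_i(A_0+g_i)^{-1}+o(\epsilon),\qquad X_i'=\epsilon J_i(A_0^*+g_i)^{-1}+o(\epsilon).
$$
So $X'-X=\epsilon I+o(\epsilon)$ is invertible, and the two ranges together span $2k+2$ dimensions.

Suppose that a model has error $O(e^{-at})$. Its transfer function then differs from $(s-A)^{-1}$ by a function analytic in $\operatorname{Re}s>-a$. Its residues in that half-plane therefore sum to $\pi$. Since $\pi$ has rank $k+1$, the order is at least $k+1$.

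If the model comes from an orthogonal projection $\Pi$, then also $\pi=\Pi\pi\Pi$. The range of $\Pi$ contains those of $\pi$ and $\pi^*$, so its dimension is at least $2k+2$. $\square$

*Proof of Proposition 3.3.2.* Let $\Lambda=\operatorname{diag}(4,4^2,\dots,4^m)$, $b=(2,2^2,\dots,2^m)^{\mathsf T}$ and $L=4^m$. Put
$$
A_m=\begin{pmatrix}-L&0&0\\Lb&-\Lambda&0\\0&Lb^*&-L\end{pmatrix},\qquad h(s)=\sum_{j=1}^m\frac{4^j}{s+4^j}.
$$
The lower left block of $(s-A_m)^{-1}$ is $L^2(s+L)^{-2}h(s)$. Each of the other five nonzero blocks has $\mathcal H_\infty$ norm at most 1.

Both gramians of $h$ have entries $2^{i+j}/(4^i+4^j)\le2^{-|i-j|}$, so $h$ has Hankel norm at most 3. On the imaginary axis,
$$
\Big|\frac{L^2}{(s+L)^2}-1\Big|\,|h(s)|\le\frac{2|s|}L\cdot\frac{4L}{3|s|}<3 .
$$
Hence $\sigma_1\le11$. The central block gives $\sigma_1\ge1/8$. The off-diagonal entries show that $\nu$ is of order $8^m$ for large $m$.

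Now take the direct sum of $k+1$ copies of $A_m$, which has the same $\sigma_1$ and $\nu$. At $s=0$ its transfer function has $k+1$ singular values of size at least $h(0)=m$. The transfer function of a model of order $k$ has rank at most $k$. Therefore $E_k\ge m\ge c\,\sigma_1\log(2+\nu\sigma_1)$. $\square$

## Appendix C. Proof of Theorem 3.3.1

We enlarge the controllability gramian slightly, so that every state can be reached in a short time. We show that this creates few new large HSV. We then modify the input map of a Hankel norm approximant.

Rescale time so that $\sigma_{r+1}=1$, and set
$$
m=k+1-r,\qquad \beta=1+\nu,\qquad \eta=\frac m{1024\,(k+1)\beta},\qquad X=2P+\eta I .
$$
It suffices to prove that $E_k\le C\log(1/\eta)$. We have
$$
\mathcal L_{A^*}(X)=2I+2\eta\Gamma\ge I .
$$
Denote the positive square root of this matrix by $B$.

### C.1 Counting the large singular values

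**Lemma C.1.1.** At most $k$ eigenvalues of $XQ$ exceed 3.

*Proof.* We first bound $\lambda_{r+1}(Q)$. Let $t=1/\beta$, so that $\|S(t')\|\le e$ for $0\le t'\le t$. Then
$$
P\ge te^{-2}S(t)S(t)^*,\qquad S(t)^*QS(t)\ge Q-te^2I .
$$
It follows that $1=\lambda_{r+1}(PQ)\ge te^{-2}(\lambda_{r+1}(Q)-te^2)$, and so
$$
\lambda_{r+1}(Q)\le15\beta . \tag{7}
$$

Suppose that the lemma fails. Then the form $X-3Q^{-1}$ is positive on a subspace of dimension $k+1$. The form $P-Q^{-1}$ is nonpositive on a subspace of codimension $r$. Their intersection $\mathcal N$ has dimension at least $m$, and its unit vectors satisfy
$$
\langle v,Pv\rangle\le\langle v,Q^{-1}v\rangle\le\eta . \tag{8}
$$

Put $\Theta=16\eta(P+16\eta I)^{-1}$ and $M=I+\Theta$. Then $I\le M\le2I$ and
$$
\mathcal L_A(M)=2\Gamma+\frac{\Theta^2}{16\eta}+2\Theta\Gamma\Theta\ge\frac{\Theta^2}{16\eta}-4\nu I . \tag{9}
$$
Choose an $M$-orthonormal basis with $Qx_j=\mu_jMx_j$. Since $\mathcal L_A(Q)=I$,
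$$
\langle x_j,\mathcal L_A(M)x_j\rangle=|x_j|^2/\mu_j\le1/\mu_j .
$$
Let $H=\sum x_jx_j^*$, summed over the indices with $\mu_j>15\beta$. By (7) there are at most $r$ such indices. By (9), each has $|\Theta x_j|^2\le64\eta\beta$. Therefore
$$
\operatorname{tr}(\Theta H\Theta)\le64\eta\beta r<m/16 . \tag{10}
$$

Summing over all indices gives $M^{-1}=\sum x_jx_j^*$ and $Q^{-1}=\sum x_jx_j^*/\mu_j$. Hence $H\le I$ and
$$
\tfrac12I\le M^{-1}\le H+15\beta Q^{-1}.
$$
For a unit vector $v\in\mathcal N$, (8) now gives $|H^{1/2}v|\ge1/2$. It also gives
$$
|v-\Theta v|^2\le\frac{\langle v,Pv\rangle}{16\eta}\le\frac1{16}.
$$
So $|H^{1/2}\Theta v|\ge1/4$. Summing the squares over an orthonormal basis of $\mathcal N$ contradicts (10). $\square$

### C.2 A noncausal approximation

The following is Glover's suboptimal Hankel norm construction [5], applied to the system $(A,B,I)$. We verify the identities that we need.

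Choose $\rho\in(\sqrt3,2)$ so that $\Delta=XQ-\rho^2I$ is invertible. Consider
$$
\dot x=Ax+Bu,\qquad \dot v=-A^*v+Qw,\qquad w=\Delta^{-1}Bd,\qquad d=u-Bv .
$$
The system matrix of $v$ is $\hat A=-A^*-Q\Delta^{-1}B^2$.

Put $N=\rho^2X-XQX$. Then $N\hat A=-\rho^2XA^*-XQAX$, and hence
$$
\hat A^*N+N\hat A=X^2+\rho^2B^2>0 . \tag{11}
$$
By the inertia theorem [18], $\hat A$ has no imaginary eigenvalues. Its stable subspace has dimension equal to the number of negative eigenvalues of $N$. By Lemma C.1.1, this number is at most $k$.

The error $z=x-Xv$ obeys $\dot z=Az-\rho^2w$. The Lyapunov equations for $Q$ and $X$ give
$$
\frac d{dt}\Big(\langle z,Qz\rangle+2\rho^2\operatorname{Re}\langle z,v\rangle+\rho^2\langle v,Xv\rangle\Big)=\rho^2|u|^2-\rho^2|d|^2-|z|^2 .
$$
For an input at a single real frequency, the left side vanishes on the solution of that frequency. So for any $u\in L_2(\mathbb R)$, the unique square-integrable solution satisfies
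$$
|\hat z(\omega)|^2+\rho^2|\hat d(\omega)|^2=\rho^2|\hat u(\omega)|^2 , \tag{12}
$$
where the hats on signals denote Fourier transforms.

### C.3 The reduced model

The controllability gramian of $(A,B)$ over $[0,\eta]$ is
$$
2\int_0^\eta S(t)S(t)^*dt+\eta\big(I-S(\eta)S(\eta)^*\big)\ge\eta I ,
$$
because $2e^{-2\nu\eta}\ge1$. Let $u$ be the input of least energy, supported in $[-\eta,0]$, that steers $x$ from zero to $x(0)=x_0$. It is linear in $x_0$. For $|x_0|=1$ it satisfies $\|u\|_2\le\eta^{-1/2}$ and $\|u\|_1\le1$. By (12),
$$
\|\hat z\|_\infty\le2,\qquad \|z\|_2^2+\rho^2\|d\|_2^2\le4/\eta . \tag{13}
$$

For $t\ge0$ the function $v$ is a decaying free solution. So $v(0)=\tilde Bx_0$ for a linear map $\tilde B$ into the stable subspace of $\hat A$. Thus
$$
z(t)=\big(S(t)-Xe^{\hat At}\tilde B\big)x_0\qquad(t\ge0)
$$
is the impulse response error of a stable model of order at most $k$. It remains to bound the Fourier transform of $1_{t>0}\,z$.

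For $t\le-\eta$ we have $z=-Xv$ and $d=-Bv$. By (11), the function $\psi=\langle v,Nv\rangle$ then satisfies
$$
\dot\psi=|z|^2+\rho^2|d|^2\ge|Xv|^2+\rho^2|v|^2\ge2\rho\langle v,Xv\rangle\ge\psi .
$$
It tends to zero at $-\infty$, so (13) gives $0\le\psi(-\eta)\le4/\eta$. Consequently, for $t\ge\eta$,
$$
\int_{-\infty}^{-t}|z|^2\le\psi(-t)\le4\eta^{-1}e^{\eta-t}.
$$
Applying Cauchy–Schwarz on unit intervals, we obtain
$$
\int_{-\infty}^{-1/\eta}|z|\le C\eta^{-1/2}e^{-1/(2\eta)}\le C . \tag{14}
$$

Let $\chi=\eta^{-1}\,1_{[-1/\eta,\,\eta]}*1_{[-\eta,\,0]}$. This trapezoid equals 1 on $[-1/\eta,0]$ and vanishes for $t\ge\eta$. Its transform satisfies
$$
|\hat\chi(\omega)|\le\min\Big(\frac2\eta,\ \frac2{|\omega|},\ \frac4{\eta\omega^2}\Big),
$$
so $\|\hat\chi\|_1\le C\log(1/\eta)$. Write
$$
1_{t>0}\,z=z-\chi z-(1_{t<0}-\chi)z .
$$
By (13), the transforms of the first two terms are bounded by 2 and by $C\log(1/\eta)$. The last term is supported in $(-\infty,-1/\eta]\cup[0,\eta]$. By (13) and (14), its $L_1$ norm is at most $C+2$.

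These bounds hold for every unit vector $x_0$. Hence $E_k\le C\log(1/\eta)$, which proves (6). $\square$
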